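# Federated Affine Variational Inequalities in $\ell_p$: Limits of Terminal-Only Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unconstrained affine monotone variational inequalities solved by $M$ devices that share a stochastic oracle of bounded variance. In the Euclidean norm, a single terminal communication is known to divide the statistical error by $\sqrt M$. We prove that this fails in $\ell_p$ for every $1<p<2$. In sufficiently high dimension, a one-communication algorithm can improve on the statistical error of one device by a factor of at most $\exp(O_p(\sqrt{\log(\mathrm eM)}))=M^{o(1)}$.

The bound covers all randomized algorithms whose queries lie in a ball of arbitrary dimension-independent radius, and it does not weaken as the radius grows. Messages and outputs are unrestricted. The hard problems are bilinear, with asymmetric and query-dependent noise.

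Two upper bounds in the same model mark the extent of the obstruction. A second communication restores the full $\sqrt M$ gain. For bilinear problems with symmetric noise, one communication restores it when the local horizon is long enough.

## 1. Introduction

Monotone variational inequalities (VIs) include convex minimization and convex–concave saddle problems. Their complexity depends on the norm in which distances and noise are measured. Mirror-Prox adapts the extragradient method to that norm. On one device it has the same dimension-free guarantee in every $\ell_p$ with $1<p\le2$, up to a constant depending on $p$ [6, 7].

In the intermittent-communication (IC) model, $M$ devices each make $K$ sequential oracle calls in each of $R$ rounds [4, 5]. Dvinskikh, Novoselov and Gasnikov [1] showed that, for an affine mean operator, the device average of Local Stochastic Extragradient (Local SEG) is itself an extragradient trajectory. Their Euclidean bound on the restricted weak gap is

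$$
O\!\left(\frac{L\Omega^2}{KR}+\frac{\sigma\Omega}{\sqrt{MKR}}\right),
\tag{1}
$$

where $L$ is the Lipschitz constant, $\Omega$ bounds the distance to a root, and $\sigma^2$ bounds the variance. It holds even if the devices communicate only at the end. They list the extension to mirror updates as open.

Mirror maps are nonlinear, so the averaging identity does not carry over. That alone leaves room for another local method, or a better aggregation rule, to attain (1). We show that no such method with dimension-free query norms exists for any $p\in(1,2)$.

The reason is geometric. In a Hilbert space, a nonzero vector cannot be a sum of vectors orthogonal to it. For Birkhoff–James orthogonality in $\ell_q$ with $q>2$, it can. An oracle can therefore give out pieces of the right-hand side that add up correctly, while no single piece leads a device to the relevant column of the matrix. The main work is to make this hold for a device that receives several pieces and processes them nonlinearly.

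**Contributions.**

1. For $1<p<2$ and any finite query radius, every one-communication algorithm in sufficiently high dimension has worst-case gap at least $M^{-o(1)}\min\{L\Omega^2,\sigma\Omega/\sqrt K\}$ (Theorem 3.1). For large $K$, a single device matches this up to the factor $M^{o(1)}$.
2. Two communications attain (1) for every $1<p\le2$ (Proposition 3.2). For $p<2$, long horizons and a large enough query radius, the second communication therefore reduces the minimax error by a factor $M^{1/2-o(1)}$ at the same oracle budget (Corollary 3.3).
3. For skew-symmetric operators and symmetric noise, one communication attains (1) up to terms of lower order in $K$ (Theorem 4.1). On this class, Gaussian noise is polynomially easier than general noise when $p<2$.

**Related work and scope.** The optimality of one communication for Euclidean quadratics is due to Woodworth et al. [3]. For Euclidean affine VIs, Novoselov et al. [2] prove that (1), capped at $L\Omega^2$, is optimal among all randomized algorithms. Bai and Bullins [8] give federated upper bounds with Bregman updates.

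The earlier obstructions to infrequent communication that we know of come from other sources. These are nonlinear operators [2, 4], variance that grows with the operator [2], a feasible set that confines the queries [1], different local functions or short messages [10], and the bias of a particular estimator [9]. Our operator is affine and common to all devices, and its variance is bounded on the whole space. We do assume a finite query radius. Theorem 4.1 with $p=2$ shows that this assumption alone does not produce the obstruction.

Several tools are borrowed. Rarely revealed and rescaled oracle components are used in [1, 4, 11]. Hiding directions at random and suppressing small correlations with them follows [11, 12]. James [13] proved that, in dimension at least three, left additivity of orthogonality characterizes inner-product spaces. The word *share* is taken by analogy from secret sharing [14]. The new ingredient is the tree construction of Lemma A.1, together with its conversion into an oracle lower bound.

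**Organization.** Section 2 fixes the model. Section 3 states the lower bound and proves the separation between one and two communications. Section 4 treats symmetric noise. Appendix A proves the lower bound, and Appendix B proves an auxiliary Mirror-Prox estimate.

## 2. Problem setting

**Notation.** Throughout, $1<p\le2$ and $q=p/(p-1)$. We write $t^{\langle s\rangle}=|t|^s\operatorname{sign}(t)$ and $\ell_M=\log(\mathrm eM)$. The symbols $c_p$ and $C_p$ denote positive constants that depend only on $p$ and may change between occurrences.

The function $\psi(z)=\frac12\|z\|_p^2$ is $(p-1)$-strongly convex in $\ell_p$, and its conjugate $\psi^*(y)=\frac12\|y\|_q^2$ is $(q-1)$-smooth in $\ell_q$ [15]. Smoothness implies that independent centered vectors satisfy

$$
\mathbb E\Big\|\sum_i\xi_i\Big\|_q^2\le(q-1)\sum_i\mathbb E\|\xi_i\|_q^2 .
\tag{2}
$$

### 2.1 Intermittent communication

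In each of $R$ rounds, each of $M$ devices makes at most $K$ sequential oracle calls. A query is a Borel function of the shared randomness, the transcripts of all completed rounds, and the device's own earlier replies in the current round. The output $\hat z\in\mathbb R^n$ is a Borel function of the shared randomness and all transcripts.

An algorithm with $R=1$ is a *one-communication algorithm*. The terminal-only schedule of [1] is such an algorithm, with $KR$ calls per device.

**Lower-bound algorithm class.** An algorithm has *query radius* $\rho$ if its query maps take values in $\{z:\|z\|_p\le\rho\}$. The radius may depend arbitrarily on $p,L,\Omega,\sigma,M,K$, but not on the dimension. We impose no span or support condition.

### 2.2 Affine instances, oracle, and merit function

Fix $L,\Omega,\sigma>0$. An *instance* consists of an operator and an oracle satisfying the following assumptions.

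**Assumption 2.1 (Affine monotone operator).** The operator is $G(z)=Jz+b$ on $\mathbb R^n$, where $J+J^\top\succeq0$ and $\|Jz\|_q\le L\|z\|_p$ for all $z$. It has a specified root $z^\star$ with $\|z^\star\|_p\le\Omega$.

**Assumption 2.2 (Stochastic oracle).** A call at $z$ returns $\widehat G(z,\zeta)$. The draws $\zeta$ are independent and identically distributed over all calls and devices. For every $z\in\mathbb R^n$,

$$
\mathbb E\,\widehat G(z,\zeta)=G(z),\qquad
\mathbb E\|\widehat G(z,\zeta)-G(z)\|_q^2\le\sigma^2 .
$$

We use the $\ell_p$ version of the merit function of [1]:

$$
\operatorname{Gap}_\Omega(x)=\sup_{\|z-z^\star\|_p\le\Omega}\langle G(z),x-z\rangle .
$$

It is nonnegative, and $\operatorname{Gap}_\Omega(0)\le L\Omega^2$. An instance is *skew* if $J^\top=-J$, as it is for every bilinear saddle problem. Substituting $z=z^\star+h$ shows that skew instances satisfy

$$
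\operatorname{Gap}_\Omega(x)=\sup_{\|h\|_p\le\Omega}\langle Jh,x-z^\star\rangle=\Omega\|G(x)\|_q .
\tag{3}
$$

## 3. Main results for non-Euclidean affine VIs

This section bounds the error of one-communication algorithms from below and compares it with what one device and two communications achieve.

### 3.1 Lower bound for terminal-only aggregation

**Theorem 3.1 (One communication).** Let $1<p<2$, let $L,\Omega,\sigma,\rho>0$, and let $M,K\ge1$ be integers. There is $n_0$, depending on these parameters, with the following property. For every $n\ge n_0$ and every randomized one-communication algorithm on $\mathbb R^n$ with query radius $\rho$, there is a bilinear instance on which

$$
\operatorname{Gap}_\Omega(\hat z)\ \ge\ \mathrm e^{-C_p\sqrt{\ell_M}}\,
\min\left\{L\Omega^2,\ \frac{\sigma\Omega}{\sqrt K}\right\}
\tag{4}
$$

with probability at least $1/2$.

*Proof sketch.* We attach a vector $g_v$ to each node of a ternary tree of height $k\approx\sqrt{\ell_M}$, with $\sum_vg_v=0$. The leaf vectors are shares of the right-hand side. The internal vectors are matrix columns placed at random positions. An accurate solution must use the column at the root.

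The oracle reveals shares so rarely that, with good probability, no device receives more than $k$. To any set of at most $k$ shares we associate a larger set of nodes that omits the root. Every bounded query computed from the vectors in this set is almost orthogonal to all columns outside it. The remaining correlations are small enough for the oracle to suppress within its variance budget.

As a result, no device finds the position of the root column. The server may learn the whole right-hand side, but it cannot make another query. The construction loses a constant factor per level, which gives $\mathrm e^{-C_pk}$. Appendix A gives the full proof.

The query restriction is needed only in probability. Suppose that, on every instance, all queries stay within radius $\rho$ with probability at least $3/4$. Replace longer queries by zero and apply the theorem. The original algorithm then satisfies (4) on some instance with probability at least $1/4$.

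### 3.2 One device and two communications

We use the following case of the Stochastic Mirror-Prox guarantee [7]. Let $\mathcal Z=\{z:\|z\|_p\le2\Omega\}$. Let $F$ be monotone and $L$-Lipschitz from $\ell_p$ to $\ell_q$, with an unbiased oracle whose mean squared $\ell_q$ error is at most $v$. Then $2T$ calls at points of $\mathcal Z$ produce $\hat z\in\mathcal Z$ with

$$
\mathbb E\sup_{z\in\mathcal Z}\langle F(z),\hat z-z\rangle
\le C_p\left(\frac{L\Omega^2}{T}+\Omega\sqrt{\frac vT}\right).
\tag{5}
$$

The set $\mathcal Z$ contains the comparison ball of $\operatorname{Gap}_\Omega$. Hence one device with query radius $2\Omega$ attains $C_p(L\Omega^2/K+\sigma\Omega/\sqrt K)$.

**Proposition 3.2 (Two communications).** Let $1<p\le2$. There is an algorithm with $R=2$ and query radius $2\Omega\sqrt M$ such that, on every instance in every dimension,

$$
\mathbb E\operatorname{Gap}_\Omega(\hat z)\le C_p\left(\frac{L\Omega^2}{K}+\frac{\sigma\Omega}{\sqrt{MK}}\right).
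$$

*Proof.* If $K<4$, return zero. Otherwise, spend the first round at the origin and let $\bar b$ be the mean of the $MK$ replies. By (2), $\mathbb E\|\bar b-b\|_q\le\sigma\sqrt{(q-1)/(MK)}$.

In the second round, one device applies (5) to $F(z)=Jz+\bar b$ with $T=\lfloor K/4\rfloor$. It evaluates $F$ by

$$
\bar b+\frac{\widehat G(\sqrt M z,\zeta)-\widehat G(0,\zeta')}{\sqrt M}.
$$

Given $\bar b$, this estimate is unbiased with $v\le4\sigma^2/M$. Replacing $F$ by $G$ changes the supremum in (5) by at most $4\Omega\|\bar b-b\|_q$. ∎

Define the dimension-free minimax error

$$
\mathcal E_\rho(M,K,R)=\sup_n\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\operatorname{Gap}_\Omega(\hat z),
$$

where the infimum is over algorithms on $\mathbb R^n$ with query radius $\rho$.

**Corollary 3.3 (Value of the second communication).** Let $1<p<2$, $2\Omega\sqrt M\le\rho<\infty$, and $K\ge\max\{M(L\Omega/\sigma)^2,\ (\sigma/(L\Omega))^2\}$. Then

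$$
\mathrm e^{-C_p\sqrt{\ell_M}}\frac{\sigma\Omega}{\sqrt K}
\le\mathcal E_\rho(M,2K,1)\le C_p\frac{\sigma\Omega}{\sqrt K},
\qquad
c_p\frac{\sigma\Omega}{\sqrt{MK}}
\le\mathcal E_\rho(M,K,2)\le C_p\frac{\sigma\Omega}{\sqrt{MK}} .
$$

*Proof.* The condition on $K$ gives $L\Omega^2/K\le\sigma\Omega/\sqrt{MK}$ and $\sigma\Omega/\sqrt K\le L\Omega^2$. The upper bounds then follow from (5) and Proposition 3.2. The first lower bound follows from Theorem 3.1.

For the second, [1, Theorem 3.4] shows that every randomized IC algorithm in dimension one has worst-case expected gap at least $c\min\{L\Omega^2,\sigma\Omega/\sqrt{MKR}\}$, with $c>0$ absolute. In dimension one all $\ell_p$ norms coincide. ∎

Table 1 collects these bounds and the result of the next section.

**Table 1.** Expected gap in units of $\sigma\Omega/\sqrt K$, for fixed $M$ and large $K$, up to constants depending on $p$.

| Result | Scope | Communications | Gap |
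|---|---|---|---|
| Local SEG [1] | $p=2$ | 1 | $\le M^{-1/2}$ |
| Single-device Mirror-Prox [7] | $1<p\le2$ | none | $\le1$ |
| **Proposition 3.2** | $1<p\le2$ | 2 | $\le M^{-1/2}$ |
| **Theorem 4.1** | $1<p\le2$; skew operator; symmetric noise | 1 | $\le M^{-1/2}$ |
| **Theorem 3.1** | $1<p<2$; any finite query radius; high dimension | 1 | $\ge\mathrm e^{-C_p\sqrt{\ell_M}}$ |

## 4. Limits of the obstruction

This section shows that the asymmetry of the noise in Theorem 3.1 cannot be removed. The map from a right-hand side to a regularized solution is nonlinear for $p<2$, but it is odd. Under symmetric noise, this is enough to cancel most of the bias.

**Theorem 4.1 (Symmetric noise).** Let $1<p\le2$ and $\Lambda=\log(\mathrm eMK)$. There is a one-communication algorithm with query radius $\rho=\sigma(MK)^3/L$ with the following property. On every skew instance for which $\widehat G(0,\zeta)-b$ has a symmetric law,

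$$
\mathbb E\operatorname{Gap}_\Omega(\hat z)\le C_p\left[
\frac{L\Omega^2\Lambda}{K}+\frac{\sigma\Omega}{\sqrt{MK}}
+\left(\frac{L\Omega^2\Lambda}{K}\right)^{p-1}\left(\frac{\sigma\Omega}{\sqrt K}\right)^{2-p}\right].
\tag{6}
$$

For $p=2$, the bound holds without the symmetry assumption.

When the other parameters are fixed, the first and third terms are $o(K^{-1/2})$.

*Proof.* Put $T=\lfloor K/8\rfloor$. If $T<8\Lambda$, returning zero proves (6). Otherwise set $\gamma=(p-1)/(2L)$ and $\mu=8\Lambda/(\gamma T)$. Then $\gamma\mu\le1$ and $L/K\le\mu\le C_pL\Lambda/K$.

For $c\in\mathbb R^n$, let $z(c)$ be the solution of

$$
Jz+c+\mu\nabla\psi(z)=0,
\tag{7}
$$

and put $y(c)=\mu\nabla\psi(z(c))=-Jz(c)-c$. The left side of (7) is continuous and strongly monotone, so the solution exists and is unique. It is odd in $c$, and linear in $c$ when $p=2$. Pairing (7) with $z(c)$ gives

$$
\|y(c)\|_q=\mu\|z(c)\|_p\le\|c\|_q .
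\tag{8}
$$

*The algorithm.* Each device averages $\lceil K/2\rceil$ replies at the origin to obtain $c=b+\xi$. By (2), $\mathbb E\|\xi\|_q^2\le s^2:=2(q-1)\sigma^2/K$. If $c=0$, the device returns zero. Otherwise it returns the iterate $z_T$ of Lemma B.1, evaluating $Jz+c$ by

$$
c+\frac{\widehat G(\lambda z,\zeta)-\widehat G(0,\zeta')}{\lambda},
\qquad \lambda=\frac{\rho\mu}{\|c\|_q}.
$$

This respects both the query radius and the budget of $K$ calls. The server averages the returned points.

*Solver error.* Apply Lemma B.1 with $v=4\sigma^2/\lambda^2$. Since $(1+\gamma\mu)^{-T}\le(MK)^{-4}$ and $\sigma^2/(L\mu\rho^2)\le(MK)^{-4}$,

$$
L\,\mathbb E\|z_T-z(c)\|_p\le C_p\frac{L}{\mu}\,\frac{\mathbb E\|c\|_q}{(MK)^2}
\le C_p\frac{L\Omega+s}{MK}.
\tag{9}
$$

*Comparison with pure noise.* Write $z=z(b+\xi)$ and $y=y(b+\xi)$, and let $z'=z(\xi)$ and $y'=y(\xi)$. Since $b=-Jz^\star$, we have $y-y'=-J(z-z'-z^\star)$. Monotonicity gives

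$$
\langle y-y',z-z'\rangle\le\Omega\|y-y'\|_q .
$$

The Xu–Roach inequality [16] for $\ell_q$ states that, for $y\ne y'$,

$$
\langle y-y',\nabla\psi^*(y)-\nabla\psi^*(y')\rangle
\ge c_p\max\{\|y\|_q,\|y'\|_q\}^{2-q}\,\|y-y'\|_q^q .
$$

Here $\nabla\psi^*(y)=\mu z$ and $\nabla\psi^*(y')=\mu z'$. Put $d=\|y-y'\|_q$. The two displays and (8) yield $d^{q-1}\le C_p\mu\Omega(\|\xi\|_q+d)^{q-2}$. Treating the cases $d\ge\|\xi\|_q$ and $d<\|\xi\|_q$ separately and applying Jensen's inequality gives

$$
\mathbb E\,d\le C_p\big(\mu\Omega+(\mu\Omega)^{p-1}s^{2-p}\big).
\tag{10}
$$

*Averaging.* We have $G(z)=Jz'-(y-y')$. The vector $Jz'$ is centered, by oddness under symmetric noise and by linearity when $p=2$. Its $\ell_q$ norm is at most $2\|\xi\|_q$, and its copies on different devices are independent. By (2), their average has expected norm at most $C_ps/\sqrt M$. Adding (9) and (10) and using (3) proves (6). ∎

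## 5. Conclusion

For algorithms with dimension-free query radius, the terminal-only guarantee of [1] extends to no $\ell_p$ with $1<p<2$. On long horizons, the factor by which $M$ devices reduce the worst-case error after one communication drops from $\sqrt M$ at $p=2$ to $M^{o(1)}$ at every smaller $p$. A second communication recovers $\sqrt M$. So does symmetric noise in the skew case.

Three points remain unresolved. We do not know whether the factor $\mathrm e^{C_p\sqrt{\ell_M}}$ can be attained by an algorithm or removed from the bound. Our proof does not cover query norms that grow freely with the dimension. Finally, the hard instances have very large dimension and their noise is tuned to $K$, so the result says nothing about moderate dimension or about the asymptotics of one fixed instance.

## Appendix A. Lower-bound construction

Throughout this appendix $1<p<2$, so $q>2$. We first construct a measure on matrix rows that defeats all homogeneous test functions. Randomizing the scale of each row extends this to arbitrary test functions. We then sample a matrix and analyze the algorithm.

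### A.1 A balanced measure on a ternary tree

Fix $k\ge1$. Let $\mathcal V$ be the node set of the complete ternary tree whose root $o$ has height $k$. Its leaves $\mathcal L$ have height zero, and $\mathcal I=\mathcal V\setminus\mathcal L$ is the set of internal nodes. Thus $|\mathcal L|=3^k$ and $|\mathcal I|=(3^k-1)/2$. A node $v\ne o$ has parent $v^+$ and siblings $v',v''$.

Given $\Theta\subseteq\mathcal L$, call a node *saturated* if the number of elements of $\Theta$ in its subtree exceeds its height. Let $D(\Theta)$ be the union of the subtrees of all saturated nodes, so that $\Theta\subseteq D(\Theta)$. Call $D$ *admissible* if $D=D(\Theta)$ for some $\Theta$ with $|\Theta|\le k$.

An admissible set is closed under taking descendants and omits $o$. It also has the following isolation property:

$$
v\in D,\ v^+\notin D\quad\Longrightarrow\quad
\text{the subtrees of }v'\text{ and }v''\text{ do not meet }D .
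\tag{11}
$$

To see this, note that such a node $v$ is saturated and none of its strict ancestors is. If $v$ has height $j$, its subtree contains at least $j+1$ elements of $\Theta$, while the subtree of $v^+$ contains at most $j+1$. The sibling subtrees therefore contain no element of $\Theta$ and no saturated node.

Let $H=\{a\in\mathbb R^{\mathcal V}:\sum_va_v=0\}$. The edge vectors $d_v=e_v-e_{v^+}$, $v\ne o$, form a basis of $H$. We write $a=\sum_{v\ne o}c_v(a)d_v$, and $a_D$ denotes the restriction of $a$ to $D$.

**Lemma A.1 (Balanced measure).** There are $\delta\in(0,2)$ and $\theta\in(0,1)$, depending only on $p$, such that for every $k\ge1$ some finitely supported positive measure $\nu$ on $H$ has these properties.

1. $\int|a_v|^q\,d\nu\le6^q$ for every $v\in\mathcal V$.
2. $\nu(\{d_v\})\ge\delta\theta^{qk}/2$ for every $v\ne o$.
3. Let $D$ be admissible and $u\in\mathcal I\setminus D$. If $f:\mathbb R^D\to\mathbb R$ satisfies $f(tw)=t^{\langle q-1\rangle}f(w)$ for all $t\in\mathbb R$ and all $w$, then $\int f(a_D)\,a_u\,d\nu=0$.

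*Proof.* Put $\omega=2^{p/2}$, so that $\omega<2<\omega^{q-1}$. Define

$$
\chi=2^{q-1}-2>0,\qquad
\delta=\frac{(2-\omega)(\omega^{q-1}-2)}{\omega^{q-1}+\omega-1}
=2-\frac{\omega^q+2}{\omega^{q-1}+\omega-1}\in(0,2).
$$

Choose $\theta\in(0,1)$ so small that

$$
\frac{2^{q+1}+10}{\chi}\cdot\frac{\theta}{1-\theta}\le\frac\delta2,
\tag{12}
$$

and set $\lambda_j=\theta^{qj}$. For each node $v$, fix a descending path from $v$ to a leaf $l(v)$. Let $P(v)$ be the set of nodes on this path other than $v$. Then $\sum_{w\in P(v)}d_w=e_{l(v)}-e_v$.

*The atoms.* Each node $v\ne o$, of height $j$, contributes three kinds of atoms.

- The *triple* $\omega d_v-d_{v'}-d_{v''}$ has weight $\lambda_j/(\omega^{q-1}+\omega-1)$.
- For each $w\in P(v')\cup P(v'')$, of height $i$, put $t=\theta^{j-i}$. The *pair* with upper node $v$ and lower node $w$ consists of $d_w-2t\,d_v$ with weight $\lambda_it/\chi$ and $d_w+t\,d_v$ with weight $2\lambda_it/\chi$.
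- The *single edge* $d_v$ has a weight $\alpha_v$ chosen below.

*A moment identity.* Fix $v\ne o$ of height $j$. We compute $\int c_v(a)^{\langle q-1\rangle}a\,d\nu$.

The triples of $v$, $v'$ and $v''$ together contribute

$$
\lambda_j\,\frac{(\omega^q+2)d_v-(\omega^{q-1}+\omega-1)(d_{v'}+d_{v''})}{\omega^{q-1}+\omega-1}
=\lambda_j\big[(2-\delta)d_v-d_{v'}-d_{v''}\big].
$$

Since $\lambda_it^q=\lambda_j$, a pair with upper node $v$ and lower node $w$ contributes

$$
\frac{\lambda_it}{\chi}\Big[-(2t)^{q-1}(d_w-2t\,d_v)+2t^{q-1}(d_w+t\,d_v)\Big]
=-\lambda_jd_w+\lambda_j\frac{(2^q+2)t}{\chi}\,d_v .
$$

A pair with lower node $v$ contributes $3\lambda_jt\,d_v/\chi$, because the multiples of its upper edge cancel.

For each $t\in\{\theta,\theta^2,\dots\}$, the node $v$ is the upper node of at most two pairs. It is also the lower node of at most two pairs, since $t$ determines the ancestor of $v$ whose sibling is the upper node. By (12), the total coefficient of $d_v$ coming from pairs is therefore $\beta_v\lambda_j$ with $0\le\beta_v\le\delta/2$.

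Set $\alpha_v=(\delta-\beta_v)\lambda_j$. This proves property 2. Adding all contributions and telescoping along the two paths gives

$$
\int c_v(a)^{\langle q-1\rangle}a\,d\nu
=\lambda_j\Big[2d_v-d_{v'}-d_{v''}-\sum_{w\in P(v')\cup P(v'')}d_w\Big]
=\lambda_j\big(2e_v-e_{l(v')}-e_{l(v'')}\big).
\tag{13}
$$

Comparing coefficients of $d_v$ shows that $\int|c_v|^q\,d\nu=2\lambda_j\le2$. Each entry $a_v$ is a signed sum of at most four edge coefficients, and $4\cdot2^{1/q}<6$. This proves property 1.

*Balance.* Fix $D$, $u$ and $f$ as in property 3. Call the edge $d_v$ *inner* if $v^+\in D$, *outer* if $v\notin D$, and *crossing* if $v\in D$ and $v^+\notin D$.

By (11), the edges of a triple are all inner, or all outer, or one is crossing and two are outer. In a pair, an inner upper edge forces an inner lower edge. By (11), a crossing upper edge forces an outer lower edge. Every atom thus falls into exactly one of four cases.

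- *All its edges are inner.* Then $a_u=0$.
- *All its edges are outer.* Then $a_D=0$, and $f(0)=0$.
- *It belongs to a pair with inner lower edge $d_w$ and outer upper edge $d_v$.* Both atoms of the pair have the same restriction to $D$. Their $u$-th entries are $-2t(d_v)_u$ and $t(d_v)_u$, and their weights are in the ratio $1:2$. Their contributions cancel.
- *It has exactly one crossing edge $d_v$, and its other edges are outer.* Then $f(a_D)=c_v(a)^{\langle q-1\rangle}f(e_v)$.

All atoms that contain a given crossing edge $d_v$ belong to the last case. Their total contribution is $f(e_v)$ times the $u$-th entry of (13). This entry vanishes, because $u\ne v$ and $u$ is not a leaf. ∎

### A.2 Hiding the scale

**Lemma A.2 (Scale mixture).** Let $\nu$ be as in Lemma A.1 and let $\eta>0$. There is a bounded random vector $X\in H$ with these properties.

1. $\mathbb E\varphi(X)=\int\varphi\,d\nu$ for every Borel function $\varphi$ with $\varphi(ta)=|t|^q\varphi(a)$ for all $t\in\mathbb R$ and $a\in H$.
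2. $\mathbb E\big|\mathbb E[X_u\mid X_D]\big|^q\le\eta^q$ for every admissible $D$ and every $u\in\mathcal I\setminus D$.

*Proof.* Let $S$ be large. Choose an atom $a$ of $\nu$ and a scalar $t$ according to the measure

$$
\nu(\{a\})\,\frac{\mathbf 1\{1\le|t|\le\mathrm e^S\}}{2S|t|^{q+1}}\,dt,
$$

and put $X=ta$. The total mass is at most $\nu(H)/(qS)$, which is at most one for large $S$. With the remaining probability put $X=0$. Property 1 follows by integrating $1/(2S|t|)$.

Fix $D$ and $u$. Since $X$ is symmetric, $\mathbb E[X_u\mid X_D]$ vanishes on $\{X_D=0\}$. The nonzero values of $X_D$ lie on finitely many lines. Fix one such line $\mathbb Rw$, and let $\mathcal A$ be the set of atoms with $a_D=m_aw$ for some $m_a\ne0$.

For a bounded Borel function $\phi$ supported on $\mathbb Rw\setminus\{0\}$, the substitution $s=m_at$ gives

$$
\mathbb E[\phi(X_D)X_u]
=\int\frac{s\,\phi(sw)}{2S|s|^{q+1}}
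\sum_{a\in\mathcal A}\nu(\{a\})\,m_a^{\langle q-1\rangle}a_u\,
\mathbf 1\{|m_a|\le|s|\le\mathrm e^S|m_a|\}\,ds .
$$

In the window $\max_{\mathcal A}|m_a|\le|s|\le\mathrm e^S\min_{\mathcal A}|m_a|$, all indicators equal one. The sum then vanishes by Lemma A.1(3), applied with $f(sw)=s^{\langle q-1\rangle}$ and $f=0$ off the line.

Hence $\mathbb E[X_u\mid X_D]=0$ except on the $X_D$-measurable event that $X_D$ is nonzero and outside its window. On that event $|t|\in[1,\Gamma]\cup[\mathrm e^S/\Gamma,\mathrm e^S]$, where $\Gamma$ is the largest of the finitely many ratios $|m_a/m_{\tilde a}|$. Conditional Jensen's inequality and Lemma A.1(1) give

$$
\mathbb E\big|\mathbb E[X_u\mid X_D]\big|^q\le 6^q\,\frac{2\log\Gamma}{S}.
$$

The number $\Gamma$ does not depend on $S$, and there are finitely many choices of $(D,u)$. Taking $S$ large proves property 2. ∎

### A.3 The bilinear instance and its oracle

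Set

$$
k=\big\lceil\sqrt{\ell_M}\,\big\rceil,\quad
r=\frac{\Omega}{3^k},\quad
\kappa=\frac{1}{14\cdot3^k}\min\Big\{L,\frac{\sigma}{\Omega\sqrt K}\Big\},\quad
\pi_0=\frac1{8MK},\quad
\pi_1=\frac1{9^kK}.
$$

Fix $\tau>0$ so that $9\cdot3^k\kappa\tau/\sqrt{\pi_0}\le\sigma/2$. Let $X$ be given by Lemma A.2 with $\eta=\tau/(24\cdot3^kMK\rho)$, and let $B$ bound the absolute values of its entries. None of these choices depends on the dimension.

Put $N=\lfloor n/3\rfloor$. We work in $\mathbb R^{3N}$ and set the operator and the oracle to zero in any remaining coordinates.

**Random data.** Draw independent copies $X^1,\dots,X^N$ of $X$. Independently, draw a uniform injection $\iota:\mathcal I\to\{1,\dots,N\}$. Define

$$
g_v=N^{-1/q}(X_v^1,\dots,X_v^N)\in\mathbb R^N,\qquad v\in\mathcal V .
$$

Since $X\in H$, we have $\sum_vg_v=0$.

For $v\ne o$, put $\varphi_v(a)=|a_v|^q\mathbf 1\{a\in\mathbb Rd_v\}$. Let $\mathcal G$ be the event that

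$$
\|g_v\|_q\le7\quad(v\in\mathcal V),\qquad
\frac1N\sum_{i=1}^N\varphi_v(X^i)\ge\frac{\delta\theta^{qk}}4\quad(v\ne o).
$$

By Lemma A.1(1–2), Lemma A.2(1), and the law of large numbers, $\mathbb P(\mathcal G)\to1$ as $N\to\infty$.

For $w\in\mathbb R^{\mathcal V}$ we have $|\langle a,w\rangle|^q\ge\varphi_v(a)|w_v-w_{v^+}|^q$. If $w$ equals $r$ on all leaves, some edge of a root-to-leaf path satisfies $|w_v-w_{v^+}|\ge|r-w_o|/k$. Since $(\delta/4)^{1/q}\ge\delta/4$, on $\mathcal G$ every such $w$ satisfies

$$
\Big\|\sum_{v\in\mathcal V}w_vg_v\Big\|_q\ge\frac{\delta\theta^k}{4k}\,|r-w_o| .
\tag{14}
$$

**The operator.** Write $z=(x,y)\in\mathbb R^N\times\mathbb R^{2N}$, and let $Ex=(0,x)\in\mathbb R^{2N}$. Put $\bar g_v=(g_v,-e_{\iota(v)})$ for $v\in\mathcal I$ and $\bar g_l=(g_l,0)$ for $l\in\mathcal L$. Define

$$
A=E+\sum_{v\in\mathcal I}\bar g_ve_{\iota(v)}^\top,\qquad
G(x,y)=\kappa\Big(-A^\top y,\ Ax+r\sum_{l\in\mathcal L}\bar g_l\Big).
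$$

This is the operator of a bilinear saddle problem. Let $x^\circ$ denote $x$ with the coordinates in $\iota(\mathcal I)$ set to zero. Then

$$
Ax+r\sum_{l\in\mathcal L}\bar g_l
=\Big(\sum_{v\in\mathcal I}x_{\iota(v)}g_v+r\sum_{l\in\mathcal L}g_l,\ \ x^\circ\Big).
\tag{15}
$$

Hence $z^\star=(r\sum_{v\in\mathcal I}e_{\iota(v)},0)$ is a root, and $\|z^\star\|_p\le r|\mathcal I|\le\Omega$.

On $\mathcal G$, both $A$ and $A^\top$ have $\ell_p\to\ell_q$ norm at most $1+8|\mathcal I|\le4\cdot3^k$. Since $p\le q$, it follows that $\|Jz\|_q\le4\cdot3^k\kappa\|z\|_p\le L\|z\|_p$. Assumption 2.1 therefore holds on $\mathcal G$.

**The oracle.** Let $[s]_\tau=s\,\mathbf 1\{|s|>\tau\}$. Define a thresholded version of the linear part by

$$
J_\tau(x,y)=\kappa\Big(-E^\top y-\sum_{v\in\mathcal I}[\langle\bar g_v,y\rangle]_\tau\,e_{\iota(v)},\ \
Ex+\sum_{v\in\mathcal I}[x_{\iota(v)}]_\tau\,\bar g_v\Big).
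\tag{16}
$$

On $\mathcal G$, $\|Jz-J_\tau(z)\|_q\le9\cdot3^k\kappa\tau$ for every $z$.

Each call draws independent coins $U\sim\operatorname{Bernoulli}(\pi_0)$ and $W_l\sim\operatorname{Bernoulli}(\pi_1)$, $l\in\mathcal L$, and returns

$$
\widehat G(z)=J_\tau(z)+\frac U{\pi_0}\big(Jz-J_\tau(z)\big)
+\kappa r\sum_{l\in\mathcal L}\frac{W_l}{\pi_1}\,(0,\bar g_l).
\tag{17}
$$

This oracle is unbiased. On $\mathcal G$, Minkowski's inequality gives, for every $z$,

$$
\big(\mathbb E\|\widehat G(z)-G(z)\|_q^2\big)^{1/2}
\le\frac{9\cdot3^k\kappa\tau}{\sqrt{\pi_0}}+\frac{7\cdot3^k\kappa r}{\sqrt{\pi_1}}
\le\frac\sigma2+7\cdot3^k\kappa\Omega\sqrt K\le\sigma .
$$

Thus Assumption 2.2 also holds on $\mathcal G$.

### A.4 Proof of Theorem 3.1

**Step 1: each device receives few shares.** Draw the coins for all $MK$ possible calls in advance. Let $\Theta_m$ be the set of leaves $l$ such that $W_l=1$ in some call of device $m$. Let $\mathcal C$ be the event that all coins $U$ vanish and $|\Theta_m|\le k$ for every $m$.

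Each device has $3^kK$ share coins, so

$$
\mathbb P(|\Theta_m|>k)\le(3^kK\pi_1)^{k+1}=3^{-k(k+1)}\le\frac1{3\mathrm eM}\le\frac1{8M}.
$$

Together with $MK\pi_0=1/8$, this gives $\mathbb P(\mathcal C)\ge3/4$.

In Steps 2 and 3 we condition on the algorithm's randomness and on coin values in $\mathcal C$. These are independent of the rows $X^i$ and of $\iota$. The admissible sets $D_m=D(\Theta_m)$ are now fixed.

**Step 2: device $m$ learns nothing outside $D_m$.** Define the *restricted run* of device $m$ by answering its queries with (17), except that both sums in (16) range only over $\mathcal I\cap D_m$. There is no communication before the end, and $\Theta_m\subseteq D_m$. The whole restricted transcript of device $m$ is therefore measurable with respect to

$$
\mathcal F_m=\sigma\big((X^i_{D_m})_{i\le N},\ \iota|_{\mathcal I\cap D_m}\big).
$$

Let $(x,y)$ be one of its queries, with $y=(y',y'')\in\mathbb R^N\times\mathbb R^N$, and let $u\in\mathcal I\setminus D_m$. Given $\mathcal F_m$, the index $\iota(u)$ is uniform on a set of at least $N-3^k$ elements. Since the query has norm at most $\rho$,

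$$
\mathbb E|x_{\iota(u)}|+\mathbb E|y''_{\iota(u)}|\le2\rho(N-3^k)^{-1/p}.
$$

Given $\mathcal F_m$, the variables $X_u^i$ are independent and bounded by $B$. Their conditional means are $\mu_i=\mathbb E[X_u^i\mid X^i_{D_m}]$. By Hölder's inequality, the conditional mean of $\langle g_u,y'\rangle$ has absolute value at most $\rho\,(N^{-1}\sum_i|\mu_i|^q)^{1/q}$. By Lemma A.2(2), this quantity has expectation at most $\rho\eta$.

The conditional variance of $\langle g_u,y'\rangle$ is at most $N^{-2/q}B^2\|y'\|_2^2\le N^{-2/q}B^2\rho^2$. Hence

$$
\mathbb E|\langle g_u,y'\rangle|\le\rho\big(\eta+BN^{-1/q}\big).
$$

Recall that $\langle\bar g_u,y\rangle=\langle g_u,y'\rangle-y''_{\iota(u)}$. Apply Markov's inequality and a union bound over devices, calls and nodes. The probability that some restricted query of some device $m$ has $|x_{\iota(u)}|>\tau$ or $|\langle\bar g_u,y\rangle|>\tau$ for some $u\in\mathcal I\setminus D_m$ is at most

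$$
\frac{3^kMK\rho}{\tau}\Big(\eta+BN^{-1/q}+2(N-3^k)^{-1/p}\Big).
$$

By the choice of $\eta$, this is at most $1/12$ for large $N$. Outside this event, every term omitted from (16) is zero at every restricted query. Induction over the calls then shows that the true and restricted transcripts agree on all devices.

**Step 3: the output misses the root column.** Let $(\tilde x,\tilde y)$ be the result of applying the output map to the restricted transcripts. No set $D_m$ contains $o$. Thus $\tilde x$ is a function of the rows $X^i$ and of $\iota|_{\mathcal I\setminus\{o\}}$. Given these, $\iota(o)$ is uniform on at least $N-3^k$ indices.

Put $Q=\{j:|\tilde x_j|>r/2\}$. For large $N$,

$$
\mathbb P\big(|Q|\le3^k\text{ and }\iota(o)\in Q\big)\le\frac{3^k}{N-3^k}\le\frac1{12}.
$$

Outside this event, one of two cases holds.

- If $|Q|>3^k$, then $Q$ contains an index outside $\iota(\mathcal I)$. The second block of (15) at $\tilde x$ has norm at least $r/2$.
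- If $\iota(o)\notin Q$, then $|r-\tilde x_{\iota(o)}|\ge r/2$. On $\mathcal G$, inequality (14) bounds the norm of the first block of (15) below by $\delta\theta^kr/(8k)$.

Since $\delta\theta^k/(8k)\le1/2$, identity (3) gives in both cases, on $\mathcal G$,

$$
\operatorname{Gap}_\Omega(\tilde x,\tilde y)\ge\frac{\delta\theta^k}{8k}\,\Omega\kappa r
=\frac{\delta}{112\,k}\Big(\frac\theta9\Big)^k\min\Big\{L\Omega^2,\frac{\sigma\Omega}{\sqrt K}\Big\}.
\tag{18}
$$

**Step 4: fixing an instance.** Take $N$ large enough that, in addition, $\mathbb P(\mathcal G^c)\le1/12$. None of the requirements on $N$ depends on the algorithm.

With probability at least $3/4-3/12=1/2$, the event $\mathcal G$ holds, the true output equals $(\tilde x,\tilde y)$, and (18) holds. By Fubini's theorem, some realization of $(X^1,\dots,X^N,\iota)$ in $\mathcal G$ makes the true output satisfy (18) with conditional probability at least $1/2$. This realization is a valid instance.

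Finally, $k\le2^k$ and $1\le k\le2\sqrt{\ell_M}$. The prefactor in (18) is therefore at least

$$
\Big(\frac{\delta\theta}{2016}\Big)^k\ge\mathrm e^{-C_p\sqrt{\ell_M}},
\qquad C_p=2\log\frac{2016}{\delta\theta}.
$$

This proves (4). ∎

## Appendix B. Regularized Mirror-Prox estimate

The following lemma adapts the standard Mirror-Prox argument [6, 7] to equation (7). Let

$$
V(u,z)=\psi(u)-\psi(z)-\langle\nabla\psi(z),u-z\rangle\ge\frac{p-1}2\|u-z\|_p^2 .
$$

**Lemma B.1.** Let $J$ satisfy Assumption 2.1, let $\mu>0$ and $c\in\mathbb R^n$, and set $\gamma=(p-1)/(2L)$. Put $F(z)=Jz+c$ and $\mathcal B=\{z:\|z\|_p\le\|c\|_q/\mu\}$. Suppose that each evaluation $\widetilde F$ of $F$ on $\mathcal B$ has a conditionally centered error with conditional mean squared $\ell_q$ norm at most $v$. Starting from $z_0=0$, run

$$
\begin{aligned}
w_t&=\arg\min_{u\in\mathcal B}\ \gamma\langle\widetilde F(z_t),u\rangle+\gamma\mu\psi(u)+V(u,z_t),\\
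z_{t+1}&=\arg\min_{u\in\mathcal B}\ \gamma\langle\widetilde F(w_t),u\rangle+\gamma\mu\psi(u)+V(u,z_t).
\end{aligned}
$$

Then the solution $z(c)$ of (7) satisfies

$$
\mathbb E\|z_T-z(c)\|_p^2\le\frac1{p-1}\left[\frac{\|c\|_q^2}{\mu^2(1+\gamma\mu)^T}+\frac{4v}{L\mu}\right].
$$

*Proof.* Put $u=z(c)$, which lies in $\mathcal B$ by (8). Abbreviate $z=z_t$, $w=w_t$ and $z^+=z_{t+1}$. The optimality conditions of the two steps give

$$
\begin{aligned}
\gamma\langle\widetilde F(w),z^+-u\rangle+\gamma\mu\big(\psi(z^+)-\psi(u)\big)
&\le V(u,z)-V(z^+,z)-(1+\gamma\mu)V(u,z^+),\\
\gamma\langle\widetilde F(z),w-z^+\rangle+\gamma\mu\big(\psi(w)-\psi(z^+)\big)
&\le V(z^+,z)-V(w,z)-V(z^+,w).
\end{aligned}
$$

Let $\varepsilon$ and $\varepsilon'$ be the evaluation errors at $z$ and $w$. Young's inequality and the choice of $\gamma$ give

$$
\begin{aligned}
\gamma\langle\widetilde F(w)-\widetilde F(z),w-z^+\rangle-V(z^+,w)
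&\le\frac{\gamma^2}{p-1}\big(L^2\|w-z\|_p^2+\|\varepsilon'-\varepsilon\|_q^2\big)\\
&\le V(w,z)+\frac{\gamma^2}{p-1}\|\varepsilon'-\varepsilon\|_q^2 .
\end{aligned}
$$

Adding the three inequalities yields

$$
\gamma\langle\widetilde F(w),w-u\rangle+\gamma\mu\big(\psi(w)-\psi(u)\big)
\le V(u,z)-(1+\gamma\mu)V(u,z^+)+\frac{\gamma^2}{p-1}\|\varepsilon'-\varepsilon\|_q^2 .
$$

By monotonicity, convexity and (7),

$$
\langle F(w),w-u\rangle+\mu\big(\psi(w)-\psi(u)\big)\ge\langle F(u)+\mu\nabla\psi(u),w-u\rangle=0 .
$$

Also $\mathbb E\langle\varepsilon',w-u\rangle=0$. Taking expectations gives

$$
(1+\gamma\mu)\,\mathbb EV(u,z_{t+1})\le\mathbb EV(u,z_t)+\frac{4\gamma^2v}{p-1}.
$$

Iterating, we obtain $\mathbb EV(u,z_T)\le(1+\gamma\mu)^{-T}\psi(u)+2v/(L\mu)$. The claim follows from strong convexity and $\psi(u)\le\|c\|_q^2/(2\mu^2)$. ∎

## References

[1] D. M. Dvinskikh, K. A. Novoselov, A. V. Gasnikov. Federated affine variational inequalities: exact averaging and complexity limits. arXiv:2611.02598, 2026.

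[2] K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. Optimal rates for federated variational inequalities under different relaxations of bounded variance assumption. arXiv:2610.12641, 2026.

[3] B. Woodworth, K. K. Patel, S. U. Stich, Z. Dai, B. Bullins, H. B. McMahan, O. Shamir, N. Srebro. Is local SGD better than minibatch SGD? *ICML*, 2020.

[4] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

[5] B. Woodworth, J. Wang, A. Smith, H. B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.

[6] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* 15, 2004.

[7] A. Juditsky, A. Nemirovski, C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. *Stochastic Systems* 1, 2011.

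[8] S. Bai, B. Bullins. Federated composite saddle point optimization. arXiv:2305.15643, 2023.

[9] O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

[10] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[11] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199, 2023.

[12] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[13] R. C. James. Inner products in normed linear spaces. *Bull. Amer. Math. Soc.* 53, 1947.

[14] A. Shamir. How to share a secret. *Commun. ACM* 22, 1979.

[15] K. Ball, E. A. Carlen, E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115, 1994.

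[16] Z.-B. Xu, G. F. Roach. Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces. *J. Math. Anal. Appl.* 157, 1991.
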